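# LATCH: One Bit of Optimizer State Suffices for Optimal Sign-Based Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Adaptive Signum (BAS) stores eight bits of momentum per parameter and one scale per block. Its authors leave open how far this precision can be reduced. We show that, for worst-case convergence rates, the answer is **exactly one bit**. We propose **LATCH**, a sign method that keeps one bit per parameter and is given one noise scale per block. On $\ell_\infty$-smooth nonconvex objectives whose gradient noise has a bounded $p$-th moment, it reaches $\ell_1$ gradient norm $\varepsilon$ in $O(\varepsilon^{-(3p-2)/(p-1)})$ oracle calls, in any dimension. This matches a lower bound for algorithms with **unlimited memory**, up to a constant for every $1<p<2$ and up to logarithms for $p=2$. The last bit cannot be removed. Without per-parameter state the complexity is $\Theta(\varepsilon^{-(4p-2)/(p-1)})$, even for convex objectives and with arbitrary block-level statistics. Under finite variance, the first bit therefore improves $\varepsilon^{-6}$ to $\tilde O(\varepsilon^{-4})$, and all further bits together gain at most logarithmic factors.

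## 1. Introduction

Optimizer state takes a large share of the memory used to train a language model. AdamW in single precision keeps 64 bits per parameter. Zhou et al. (2026) reduce this to eight with BAS, which moves each coordinate along the sign of an FP8 momentum by a distance shared across its block. In their tests, six bits degrade training and four bits destabilize it. They expect that lower precision will need a new design, and they list heavy-tailed noise as a second open direction.

Most work on low-bit optimizers stores an approximation of the full-precision momentum. In practice this reaches three or four bits (Li et al., 2023; Zhan et al., 2026). In theory, Tang et al. (2025) recover full-precision rates when the mantissa grows logarithmically with the number of steps. The logarithm is hard to avoid along this route. Even computing the sign of a sum of $n$ random signs in one pass, with probability close to one, takes $\Omega(\log n)$ bits (Braverman et al., 2020). Sample-optimal mean estimation has a similar overhead (Wu et al., 2026).

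An optimizer, however, need not know the sign of the averaged gradient. Its steps only need the right mean and a small second moment, because the iterate does the averaging. In this paper we show that one bit per parameter can produce such steps, and that zero bits cannot. Table 1 summarizes the results.

*Table 1.* **Oracle calls needed to reach $\ell_1$ gradient norm $\varepsilon$, in units of $\Delta L/\varepsilon^2$.** Here $\Delta$ is the initial gap, $L$ the smoothness, $\sigma$ the total noise scale, and $N_\varepsilon=(\sigma/\varepsilon)^{p/(p-1)}$. Constants depend only on $p$.

| Optimizer | State per parameter | Oracle calls | Source |
|---|---|---|---|
| Minibatch SignSGD, Signum | one real number | $O(N_\varepsilon)$ | known (Appendix A.2) |
| Any algorithm | unlimited | $\Omega(N_\varepsilon)$ | Theorem 4.3 |
| Best zero-bit optimizer | none | $\Theta(N_\varepsilon^2)$ | Theorem 4.1, Proposition 4.2 |
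| **LATCH** | **one bit** | $O(N_\varepsilon)$ if $p<2$; $\tilde O(N_\varepsilon)$ if $p=2$ | Corollary 3.4 |

We make three contributions.

- **Method:** LATCH has the update shape of BAS, a sign vector times a shared scalar. Its only per-parameter state is that sign.
- **Optimal Guarantee:** LATCH attains the full-precision rate without bounded gradients or symmetric noise, and the noise law may vary arbitrarily with the iterate. To our knowledge, no element-wise optimizer with a constant number of bits was known to do this.
- **Necessity of the Bit:** Removing the bit squares the noise factor $N_\varepsilon$. The lower bound covers SGD, clipped and normalized SGD, SignSGD, and BAS without momentum, under any bounded step sizes.

**Paper Organization.** Section 2 describes the method, Section 3 states its guarantee, and Section 4 states the lower bounds. Related work is in Appendix A, and the proofs are in Appendices B and C.

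## 2. The Proposed Method

### 2.1. Problem Setup

We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ starting from $x^0=0$. At step $t$ an oracle returns $g^t=g(x^t,\xi^t)$, where the $\xi^t$ are i.i.d. Each gradient is seen once, so an accumulation buffer counts as state. The coordinates are partitioned into blocks. Coordinate $j$ has a known noise scale $\sigma_j>0$ that is constant on its block, and $\sigma=\sum_j\sigma_j$.

**Notation.** We write $z_+=\max\{z,0\}$ and $\mathrm{clip}_K(z)=\max\{-K,\min\{z,K\}\}$.

**Definition 2.1** ($b$-bit optimizer). Each coordinate holds a state $s_j\in\{0,1\}^b$. At step $t$, a *controller* chooses one randomized map $(s,g)\mapsto(s',u)$ per block. Every coordinate applies its block's map to $(s_j,g_j^t)$ with independent randomness. It stores $s'$ and sets $x_j^{t+1}=x_j^t-u$.

The controller models block statistics, such as the adaptive scale of BAS. In our zero-bit lower bound it may be any randomized function of the entire history, including $g^t$. In LATCH it holds three integers and never sees the data. The map does not read $x_j$, since state could otherwise be hidden in the low-order digits of the weights.

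### 2.2. LATCH: Sign Updates from a Single Bit

Fix $p\in(1,2]$, an integer $J\ge1$, and $R=2^{J+2}$. Algorithm 1 combines three ingredients.

**Slicing by magnitude.** For $1\le k\le J$, set

$$K_k=R2^{-k},\qquad \psi_k(z)=\frac{\mathrm{clip}_{2K_k}(z)-\mathrm{clip}_{K_k}(z)}{K_k},\qquad n_k=\max\Big\{1,\Big\lfloor \frac{K_k^p}{32k}\Big\rfloor\Big\}.$$

The base slice has $K_0=4$, $\psi_0=\mathrm{clip}_4/4$ and $n_0=1$. Then $|\psi_k|\le1$ and $\sum_{k=0}^JK_k\psi_k=\mathrm{clip}_R$.

**The latch.** A round watches one slice for $n$ oracle calls at a fixed iterate. The bit starts as a random sign. Each normalized gradient $z$ overwrites it by $\mathrm{Sign}(z)$ with probability $|\psi_k(z)|$. Put $\nu=\mathbb E\psi_k(z)$ and $\lambda=\mathbb E|\psi_k(z)|$. Each call maps $\mathbb Es$ to $(1-\lambda)\mathbb Es+\nu$, so after $n$ calls

$$\mathbb E s=\nu\,h_\lambda(n),\qquad h_\lambda(n)=\sum_{r=0}^{n-1}(1-\lambda)^r. \tag{1}$$

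Large gradients are rare, so one bit can watch a high slice for many calls. A large step is then taken once per long round instead of once per call.

**Extrapolation.** The factor $h_\lambda(n)$ is unknown and differs between slices, which would bias their sum. Since $h_\lambda(1)=1$, we remove it by extrapolating from the round lengths $n_k,4n_k,\dots,k^2n_k$ to length one. The weights are $w_{0,1}=1$ and

$$w_{k,i}=\frac1{n_ki^2}\prod_{\substack{1\le l\le k\\ l\ne i}}\frac{l^2-1/n_k}{l^2-i^2},\qquad 1\le i\le k\le J. \tag{2}$$

They satisfy $(-1)^{i-1}w_{k,i}\ge0$. Each round samples one of these pairs, including $(0,1)$, from

$$\pi(k,i)=\frac1Z\cdot\frac{K_k|w_{k,i}|}{i\sqrt{n_k}}, \tag{3}$$

where $Z$ is the normalizing constant.

---

**Algorithm 1** LATCH

---

**Require:** $\eta$, $p$, $J$, and the block noise scales

1. **repeat**
2. &emsp; Draw $(k,i)\sim\pi$ and set $n\leftarrow n_ki^2$ &emsp; *// shared by all coordinates*
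3. &emsp; Set each $s_j$ to a uniform random sign
4. &emsp; **for** $n$ oracle calls $g$ at the current $x$ **do**
5. &emsp;&emsp; For each $j$, with probability $|\psi_k(g_j/\sigma_j)|$, set $s_j\leftarrow\mathrm{Sign}(g_j)$
6. &emsp; $x\leftarrow x-\eta\,(-1)^{i-1}\sqrt n\; s$ &emsp; *// uniform-length sign update*

---

This is a one-bit optimizer whose update is zero except at the last call of a round. When $i$ is even, it steps against the stored sign. These reversed steps cancel the saturation of the latch.

*Remark* 2.2 (Comparison with BAS). Suppose the BAS momentum is stochastically rounded to $\{\pm a\}$ with saturation, and $1-\beta_1=2a/K$. Its sign $s$ then flips with probability $\min\{1,(a-sg)_+/K\}$. As $a\to0$, this becomes the latch for the single slice $\mathrm{clip}_K/K$. LATCH thus keeps the storage rule of BAS, but replaces the fixed quantization scale with a random one shared across coordinates.

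*Remark* 2.3 (Comparison with pooled memory). If coordinates may lend memory to one another, accumulators of logarithmic width can be rotated through a small fraction of them, in the spirit of BAdam (Luo et al., 2024). This averages $O(1)$ bits per parameter at the cost of a logarithmic slowdown. LATCH needs no pooling and has no such slowdown for $p<2$. For $p=2$, its advantage over pooling is only its fixed one-bit format.

## 3. Convergence Analysis

We work in the $\ell_\infty$ geometry natural to sign methods (Balles et al., 2020).

**Assumption 3.1** (Smoothness and initial gap). For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$. Also, $f(x^0)-\inf f\le\Delta$.

**Assumption 3.2** (Bounded $p$-th moment). For all $x$ and $j$, we have $\mathbb Eg_j(x,\xi)=\partial_jf(x)$ and $\mathbb E|g_j(x,\xi)-\partial_jf(x)|^p\le\sigma_j^p$.

The smoothness and variance assumptions of Zhou et al. (2026) imply these with $p=2$ and dimension-dependent constants. We do not use their bounded-gradient assumption. Throughout, $t$ counts oracle calls.

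**Theorem 3.3.** *Let Assumptions 3.1–3.2 hold, with $R^{p-1}\ge6$ and $T\ge R^p$. For every $\eta>0$, LATCH satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|_1\le12\,\sigma R^{1-p}+\frac{\Lambda R^{p/2}}6\Big(\frac{\Delta}{\eta T}+L\eta\Big),$$

*where $\Lambda=4+16\sum_{k=1}^J2^{-k(1-p/2)}\sqrt k\,(1+\ln k)$.*

Tuning $R$ and $\eta$ gives the complexity.

**Corollary 3.4.** *Let $\varepsilon\le\min\{\sigma,\sqrt{\Delta L}\}$. Let $R$ be the least power of two with $R^{p-1}\ge24\sigma/\varepsilon$, and take*

$$T=\lceil\Lambda^2R^p\Delta L/\varepsilon^2\rceil,\qquad \eta=\sqrt{\Delta/(LT)}.$$

*Then the average in Theorem 3.3 is at most $\varepsilon$, and*

$$T=O_p\Big(\frac{\Delta L}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\Big)\ \text{ if }p<2,\qquad T=O\Big(\frac{\Delta L\sigma^2}{\varepsilon^4}\log^4\frac{2\sigma}\varepsilon\Big)\ \text{ if }p=2.$$

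*Remark* 3.5. SignSGD with an exact accumulator and batch size $n$ has the standard bound $O(\sigma n^{1/p-1}+\sqrt{n\Delta L/T})$. Theorem 3.3 gives this bound with $n=R^p$, up to the factor $\Lambda$. It does so although one bit cannot compute the sign of such a batch.

## 4. Lower Bounds

We assume that $\|x^{t+1}-x^t\|_\infty\le B$ for some finite $B$. The value of $B$ is arbitrary and affects only the dimension of the hard instances. Both instances have a single block, with $\sigma_j=\sigma/d$.

**Theorem 4.1** (Zero bits). *Let $\varepsilon\le\sigma/16$ and $\Delta L\ge32\varepsilon^2$, and let*

$$T\le\frac{\Delta L}{1024\,\varepsilon^2}\Big\lfloor\Big(\frac{\sigma}{8\varepsilon}\Big)^{\frac p{p-1}}\Big\rfloor^2 .$$

*For every $B$, there are a convex $f$ and an oracle satisfying Assumptions 3.1–3.2 with the following property. Every zero-bit optimizer has $\min_{t<T}\|\nabla f(x^t)\|_1\ge2\varepsilon$ with probability at least $3/4$.*

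A stochastic sign rule attains this bound.

**Proposition 4.2.** *Take $\varepsilon$ and $R$ as in Corollary 3.4, $T=\lceil R^{2p}\Delta L/\varepsilon^2\rceil$, and $\eta=\sqrt{\Delta/(LT)}$. Let $x_j^{t+1}=x_j^t-\eta s_j$, where $s_j$ is a fresh random sign with mean $\mathrm{clip}_R(g_j^t/\sigma_j)/R$. Under Assumptions 3.1–3.2, $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|_1\le\varepsilon$.*

Next we transfer the Euclidean lower bounds of Arjevani et al. (2023) and Zhang et al. (2020) to our setting.

**Theorem 4.3** (Unlimited memory). *Let $\varepsilon\le\sigma/368$, and let*

$$T\le\frac18\Big\lfloor\frac{\Delta L}{44000\,\varepsilon^2}\Big\rfloor\Big(\frac{\sigma}{368\,\varepsilon}\Big)^{\frac p{p-1}} .$$

*Fix $B$ and take $d$ sufficiently large. For every randomized algorithm, some instance satisfying Assumptions 3.1–3.2 has $\min_{t<T}\|\nabla f(x^t)\|_1\ge2\varepsilon$ with probability at least $3/4$.*

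Let $T_b$ be the least $T$ for which $b$-bit optimizers can guarantee $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|_1\le\varepsilon$ in every dimension, with $B$ independent of the dimension. Corollary 3.4 and the three results above give the following.

**Corollary 4.4** (The threshold is one bit). *For $\varepsilon\le\min\{\sigma,\sqrt{\Delta L}\}/368$ and $1<p<2$,*

$$T_0=\Theta_p\Big(\frac{\Delta L}{\varepsilon^2}N_\varepsilon^2\Big),\qquad T_b=\Theta_p\Big(\frac{\Delta L}{\varepsilon^2}N_\varepsilon\Big)\quad\text{for every }b\ge1.$$

*For $p=2$ the same holds, with an extra factor $\log^4(2\sigma/\varepsilon)$ in the upper bound for $b\ge1$.*

## 5. Conclusion and Future Work

We determined how much per-parameter state an element-wise optimizer needs to converge at the optimal rate in the $\ell_\infty$ geometry. Given a noise scale per block, the first bit provides the entire polynomial benefit of momentum. The failure of four-bit storage in BAS therefore does not reflect a barrier in worst-case rates.

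**Limitations and Future Work.** First, LATCH must be given $p$ and a noise bound that holds for every coordinate of a block. Full-precision Signum adapts to unknown, unequal scales within a block, and we do not show that one bit can. Second, we do not know whether any logarithmic factor is needed at $p=2$. Third, our constants are large and we ran no experiments, so we make no claim that LATCH matches BAS or AdamW in practice.

## References

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

Balles, L., Pedregosa, F., and Le Roux, N. The geometry of sign gradient descent. arXiv:2002.08056, 2020.

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

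Bierkens, J., Fearnhead, P., and Roberts, G. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, 2019.

Braverman, M., Garg, S., and Woodruff, D. P. The coin problem with applications to data streams. *FOCS*, 2020.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Cover, T. M. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 1969.

Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.

Dettmers, T., Lewis, M., Shleifer, S., and Zettlemoyer, L. 8-bit optimizers via block-wise quantization. *ICLR*, 2022.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

Jin, R., Huang, Y., He, X., Dai, H., and Wu, T. Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.

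Kornilov, N., et al. Sign operator for coping with heavy-tailed noise in non-convex optimization. arXiv:2502.07923, 2025.

Li, B., Chen, J., and Zhu, J. Memory efficient optimizers with 4-bit states. *NeurIPS*, 2023.

Low, G. H., Kliuchnikov, V., and Wiebe, N. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679, 2019.

Luo, Q., Yu, H., and Li, X. BAdam: A memory efficient full parameter optimization method for large language models. *NeurIPS*, 2024.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

Tang, X., Li, J., and Zou, D. A convergence analysis of adaptive optimizers under floating-point quantization. arXiv:2510.21314, 2025.

Tao, H., Yu, D., and Zhang, L. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

Wu, Z., Wang, Z., and Deng, M. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

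Yu, D., Pan, R., Liu, Y., Zou, D., and Zhang, T. StoSignSGD: Unbiased structural stochasticity fixes SignSGD for training large language models. arXiv:2604.15416, 2026.

Zhan, H., et al. BReD: Block replay dithering for stable low-bit EMA optimizer states. arXiv:2611.33951, 2026.

Zhang, J., Karimireddy, S. P., Veit, A., Kim, S., Reddi, S., Kumar, S., and Sra, S. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

Zhou, Y., Zhang, M., Zhang, J., Cai, X., and Pu, S. BAS: Bridging Adam and SignSGD for memory-efficient LLM training. *ICML*, 2026.

# A. Related Works

## A.1. Quantized Optimizer States

Eight-bit and four-bit states were developed by Dettmers et al. (2022) and Li et al. (2023). Zhan et al. (2026) use dithering to train stably at three bits, and report that their recipe fails at two. The closest convergence theory is that of Tang et al. (2025). They analyze floating-point Adam and Muon in the Euclidean setting and retain the $T^{-1/4}$ rate with mantissas of order $\log T$. These works approximate a given optimizer, whereas we change the update rule.

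## A.2. Sign-Based Optimization

Bernstein et al. (2018) proved the $\varepsilon^{-4}$ rate for large-batch SignSGD, and Kornilov et al. (2025) treated heavy tails. Their smoothness conventions differ from ours, but the descent argument is the same. The use of momentum in place of large batches follows Cutkosky and Mehta (2020). Stochastic signs, as in Proposition 4.2, appear in Jin et al. (2020) and Yu et al. (2026). Tao et al. (2026) compare SignSGD with SGD through $\ell_1$ lower bounds.

## A.3. Sources of the Techniques

The latch flips like the velocity of the Zig-Zag sampler (Bierkens et al., 2019). Cover (1969) showed that a clock can greatly strengthen finite memory. Sampling one level of a telescoping sum is the randomized multilevel method of Rhee and Glynn (2015), which Asi et al. (2021) use in optimization. Equation (2) is Richardson extrapolation, and the idea of spreading its nodes to keep the weights small appears in Low et al. (2019).

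Theorem 4.1 uses a smoothed maximum of staggered linear forms, as do Guzmán and Nemirovski (2015). We use a nested smoothing that avoids their logarithmic factor. Theorem 4.3 adapts the argument of Arjevani et al. (2023) and is included for completeness.

# B. Convergence Proof

Write

$$\delta=6R^{1-p}\le1,\qquad \Gamma=\sum_{k,i}K_k|w_{k,i}|\,i\sqrt{n_k},\qquad Q_k(\lambda)=\sum_iw_{k,i}\,h_\lambda(n_ki^2).$$

Note that $Q_0\equiv1$.

**Proof of Theorem 3.3.** Condition on the past at the start of a round with iterate $x$. Put $z_j=g_j(x,\xi)/\sigma_j$ and $\mu_j=\partial_jf(x)/\sigma_j$. The calls within the round are i.i.d. and independent of $(k,i)$. By (1) and (3),

$$\mathbb E\big[(-1)^{i-1}\sqrt n\,s_j\big]=\frac{V_j}Z,\qquad \mathbb En=\frac\Gamma Z,$$

where

$$V_j=\sum_{k=0}^JQ_k\big(\mathbb E|\psi_k(z_j)|\big)\,K_k\,\mathbb E\psi_k(z_j).$$

Lemmas B.1 and B.2 give $\mu_jV_j\ge\delta|\mu_j|-\delta^2$. Multiplying by $\sigma_j$ and summing over $j$,

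$$\langle\nabla f(x),V\rangle\ge\delta\big(\|\nabla f(x)\|_1-\delta\sigma\big).$$

The step to the next iterate $x^+$ has $\ell_\infty$ norm $\eta\sqrt n$. Smoothness and the identity $1/Z=\mathbb En/\Gamma$ yield

$$\mathbb E\big[f(x^+)-f(x)\big]\le-\mathbb E\Big[n\Big(\frac{\eta\delta}\Gamma\big(\|\nabla f(x)\|_1-\delta\sigma\big)-\frac{L\eta^2}2\Big)\Big]. \tag{4}$$

Sum (4) over the rounds that begin before $T$ calls have been made, letting the last one finish. This is valid because there are at most $T$ such rounds, and the inclusion of each is determined by its past. By Lemma B.3, their total length $T'$ lies in $[T,2T]$. The left sides telescope to at least $-\Delta$, so

$$\mathbb E\sum_{t<T'}\|\nabla f(x^t)\|_1\le2T\delta\sigma+\frac{\Gamma}{\eta\delta}\big(\Delta+L\eta^2T\big).$$

Therefore

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|_1\le2\delta\sigma+\frac\Gamma\delta\Big(\frac\Delta{\eta T}+L\eta\Big). \tag{5}$$

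Finally, Lemma B.3 gives $\Gamma/\delta\le\Lambda R^{p/2}/6$. $\square$

**Lemma B.1** (Extrapolation). *Let $1\le k\le J$.*

1. *$|w_{k,i}|\le2/(n_ki^2)$.*
2. *$0\le Q_k(\lambda)\le1$ for all $\lambda\in[0,1]$.*
3. *If $0\le\lambda\le4K_k^{-p}$, then $1-Q_k(\lambda)\le4^{-k}$.*

*Proof.* For part 1, take products over $1\le l\le k$ with $l\ne i$:

$$\prod l^2=\frac{k!^2}{i^2},\qquad\prod|l-i|=(i-1)!\,(k-i)!,\qquad\prod(l+i)=\frac{(k+i)!}{2i\cdot i!}.$$

Since $0\le l^2-1/n_k\le l^2$, we get

$$n_ki^2|w_{k,i}|\le\frac{2\,k!^2}{(k-i)!\,(k+i)!}\le2.$$

If $n_k=1$, then $w_{k,1}=1$ and the other weights vanish. Hence $Q_k\equiv1$, and parts 2 and 3 hold.

Now let $n_k\ge2$. By continuity we may assume $0<\lambda<1$. Put $\zeta=-\ln(1-\lambda)$, and extend $h_\lambda$ to $h(t)=(1-e^{-\zeta t})/\lambda$. Then $h(0)=0$, $h(1)=1$, and

$$0<(-1)^{r-1}h^{(r)}(t)\le\zeta^r/\lambda\qquad(r\ge1,\ t\ge0). \tag{6}$$

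Let $t_i=n_ki^2$ for $0\le i\le k$. The numbers (2) are the Lagrange basis polynomials for these nodes, evaluated at $1$. So $Q_k(\lambda)$ is the value at $1$ of the polynomial interpolating $h$. In Newton's form,

$$Q_k(\lambda)=\sum_{r=1}^kh[t_0,\dots,t_r]\prod_{i=1}^{r-1}(1-t_i).$$

The $r$-th divided difference has sign $(-1)^{r-1}$ by (6), and so does the product beside it. Thus $Q_k(\lambda)\ge0$.

By the interpolation remainder formula and (6), there is $\theta\ge0$ with

$$1-Q_k(\lambda)=\frac{h^{(k+1)}(\theta)}{(k+1)!}\prod_{i=1}^k(1-t_i)\ \in\ \Big[0,\ \frac\zeta\lambda\,(\zeta n_k)^k\frac{k!}{k+1}\Big].$$

This proves part 2. In part 3, $n_k\le K_k^p/(32k)$ gives $\lambda\le1/(8kn_k)$, and hence $\zeta\le2\lambda$. The remainder is then at most $(2\lambda n_kk)^k\le4^{-k}$. $\square$

**Lemma B.2** (Mean update). *Let $\mathbb Ez=\mu$ and $\mathbb E|z-\mu|^p\le1$, and put $\lambda_k=\mathbb E|\psi_k(z)|$. Let $c_1,\dots,c_J\in[0,1]$ satisfy $1-c_k\le4^{-k}$ whenever $\lambda_k\le4K_k^{-p}$. Then*

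$$V=\mathbb E\,\mathrm{clip}_4(z)+\sum_{k=1}^Jc_kK_k\,\mathbb E\psi_k(z)$$

*satisfies $\mu V\ge\delta|\mu|-\delta^2$.*

*Proof.* Suppose first that $|\mu|\le2$. For $k\ge1$, $\psi_k(z)\ne0$ implies $|z|>K_k\ge4$, and so $|z-\mu|>K_k/2$. Markov's inequality gives $\lambda_k\le4K_k^{-p}$. Since $K_k^{1-p}\le2^kR^{1-p}$,

$$|V-\mathbb E\,\mathrm{clip}_R(z)|\le\sum_{k=1}^J4^{-k}\cdot4K_k^{1-p}\le4R^{1-p}.$$

Also,

$$|\mathbb E\,\mathrm{clip}_R(z)-\mu|\le\mathbb E\big(|z-\mu|-R/2\big)_+\le(R/2)^{1-p}\le2R^{1-p}.$$

Hence $|V-\mu|\le\delta$, and $\mu V\ge\mu^2-\delta|\mu|\ge\delta|\mu|-\delta^2$.

Now suppose $\mu>2$; the case $\mu<-2$ is symmetric. Each $\psi_k(z)$ is zero or has the sign of $z$. So $\mathrm{clip}_4(z)+\sum_kc_kK_k\psi_k(z)$ is at least $\mathrm{clip}_4(z)$ when $z\ge0$, and at least $\mathrm{clip}_R(z)$ when $z<0$. In both cases it is at least $\min\{z,4\}$. Therefore

$$V\ge\min\{\mu,4\}-\mathbb E|z-\mu|\ge1\ge\delta,$$

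and $\mu V\ge\delta\mu$. $\square$

**Lemma B.3** (Cost of the schedule). *We have $\Gamma\le\Lambda R^{1-p/2}$, and every round has length at most $R^p$.*

*Proof.* The base slice contributes $4\le4R^{1-p/2}$ to $\Gamma$. For $k\ge1$ we have $n_k\ge K_k^p/(64k)$. By Lemma B.1, slice $k$ contributes at most

$$\frac{2K_k}{\sqrt{n_k}}\sum_{i=1}^k\frac1i\le16\,K_k^{1-p/2}\sqrt k\,(1+\ln k).$$

Substituting $K_k=R2^{-k}$ and summing proves the first claim. For the second, $n_kk^2\le\max\{J^2,\ k2^{-kp}R^p\}\le R^p$. $\square$

**Proof of Corollary 3.4.** The choices give $R\ge32$, $R^{p-1}\ge6$ and $T\ge R^p$, so Theorem 3.3 applies. Its first term is at most $\varepsilon/2$. Its second term equals $\frac13\Lambda R^{p/2}\sqrt{\Delta L/T}\le\varepsilon/3$.

By minimality, $R^p\le4(24\sigma/\varepsilon)^{p/(p-1)}$. For $p<2$, the series defining $\Lambda$ converges as $J\to\infty$. For $p=2$, we have $\Lambda^2=O(J^3\log^2J)$ and $J=O(\log(2\sigma/\varepsilon))$. $\square$

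**Proof of Proposition 4.2.** Regard each step as a round with $n=1$. Then $\mathbb Es_j=V_j/R$, where $V_j$ is the quantity in Lemma B.2 with all $c_k=1$. So (4) and (5) hold with $\Gamma=Z=R$. The right side of (5) becomes $12\sigma R^{1-p}+\frac13R^p\sqrt{\Delta L/T}\le\varepsilon$. $\square$

# C. Proofs of the Lower Bounds

Both proofs use the following bound for $\xi\sim\mathrm{Bernoulli}(q)$:

$$\mathbb E|\xi/q-1|^p\le q^{1-p}+1\le2q^{1-p}. \tag{7}$$

## C.1. Zero Bits

Without state, a coordinate that sees the value $\rho$ rarely must respond to it exactly as one that sees it at every step. Coordinates of the second kind therefore move much faster. We make that motion raise the objective by as much as the slow coordinates lower it.

**Proof of Theorem 4.1.** Set

$$\frac1q=\Big\lfloor\Big(\frac\sigma{8\varepsilon}\Big)^{\frac p{p-1}}\Big\rfloor\ge4,\qquad\ell=\frac{64\varepsilon q}L,\qquad\kappa=\frac\ell{8T},$$

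$$n_H=\Big\lceil\frac{2B^2}{\kappa^2}\ln\big(16T(T+1)\big)\Big\rceil,\qquad n_M=\frac{Tn_H}{q^2},\qquad\rho=\frac{\varepsilon}{qn_M}=\frac{\varepsilon q}{Tn_H}.$$

*The instance.* Split the coordinates into two main groups $M^\pm$ of size $n_M$, and $2T$ helper groups $H_1^\pm,\dots,H_T^\pm$ of size $n_H$. Then $d\le4n_M$. Let $y(x)$ be the average of $x$ over $M^-$ minus its average over $M^+$. Define $\tau_k(x)$ from $H_k^\pm$ in the same way. With $\phi$ from Lemma C.1, put

$$\Phi(x)=-\varepsilon y-\frac{\varepsilon q}T\sum_{k=1}^T\tau_k+2\varepsilon q\,\phi(\tau_1-\ell,\ \tau_2-2\ell,\ \dots,\ \tau_T-T\ell).$$

Let $f=\Psi\circ\Phi$, where $\Psi(0)=0$ and $\Psi'(v)=\min\{1,(3/2+v/\Delta)_+\}$. The function $\Psi$ is convex, nondecreasing and at least $-\Delta$. It has slope one on $[-\Delta/2,\infty)$.

The oracle is exact on the helper groups. In each main group it picks a uniformly random subset of size $qn_M$. It returns $\partial_jf/q$ on this subset and zero on the rest of the group.

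*The assumptions hold.* The function $f$ is convex. Since $\Phi(0)\le0$, its initial gap is at most $\Delta$.

The linear map $x\mapsto(\tau_k)_k$ has norm two in $\ell_\infty$. By Lemma C.1, $\nabla\Phi$ is therefore Lipschitz with constant $2\varepsilon q\cdot4\cdot4/\ell=L/2$. Moreover, $\|\nabla\Phi\|_1\le2\varepsilon+6\varepsilon q\le4\varepsilon$. So $\nabla f$ is Lipschitz with constant $L/2+16\varepsilon^2/\Delta\le L$.

On the main groups, $|\partial_jf|\le\varepsilon/n_M\le4\varepsilon/d$. By (7), the $p$-th moment of the noise is at most $2(4\varepsilon/d)^p(\sigma/8\varepsilon)^p\le(\sigma/d)^p$.

*A good event.* Given the history, $g^t$ and the controller's map, the updates at step $t$ are independent and lie in $[-B,B]$. Apply Hoeffding's inequality to each of the $2T(T+1)$ pairs of a step and a group. With probability at least $3/4$, every group's average update is within $\kappa$ of its conditional mean at every step. We work on this event.

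*The trajectory.* Let $\bar u_t(g)$ be the mean update that the map chosen at step $t$ assigns to input $g$. Put

$$A_t=\sum_{r<t}\big(\bar u_r(\rho)-\bar u_r(-\rho)\big).$$

We prove by induction that, for $t<T$,

$$|y(x^t)-qA_t|\le2t\kappa,\qquad|\tau_k(x^t)-A_t|\le2t\kappa\quad\text{for all }k\ge t+1. \tag{8}$$

This holds at $t=0$. Assume it at $t$. By Lemma C.1, the value of $\phi$ in $\Phi$ is at least $\tau_k-2T\ell$ for every $k$. Use this once for $k=T$ and once averaged over $k$:

$$\Phi(x^t)\ge-\varepsilon(y-q\tau_T)-4\varepsilon qT\ell\ge-\frac{\varepsilon\ell}2-\frac{256\,\varepsilon^2q^2T}L\ge-\frac\Delta4-\frac\Delta4 .$$

The second inequality uses (8). The third uses $\Delta L\ge32\varepsilon^2$ and the bound on $T$.

Hence $\Psi'(\Phi(x^t))=1$, and $\partial_jf(x^t)=\pm\varepsilon/n_M$ on $M^\pm$. In particular,

$$\|\nabla f(x^t)\|_1\ge2\varepsilon. \tag{9}$$

A fraction $q$ of $M^\pm$ receives $\pm\rho$, and the rest receives zero. The terms $\bar u_t(0)$ cancel between the two groups. So $y$ changes by $q(A_{t+1}-A_t)$, up to an error of $2\kappa$.

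Since $4t\kappa<\ell$, (8) shows that $\tau_k-k\ell$ is decreasing in $k$ for $k\ge t+1$. By Lemma C.1, $\partial_k\phi=0$ for every $k\ge t+2$. For these $k$, every coordinate of $H_k^\pm$ receives exactly $\pm\rho$. So $\tau_k$ changes by $A_{t+1}-A_t$, up to an error of $2\kappa$.

This proves (8) at $t+1$. Thus (9) holds for all $t<T$. $\square$

**Lemma C.1** (A nested smooth maximum). *For every $T$ and $\ell>0$, there is a convex $C^1$ function $\phi:\mathbb R^T\to\mathbb R$ with the following properties.*

1. *$\max_kv_k-T\ell\le\phi(v)\le\max_kv_k$.*
2. *$\nabla\phi(v)$ is a probability vector, and $\|\nabla\phi(v)-\nabla\phi(v')\|_1\le\frac4\ell\|v-v'\|_\infty$.*
3. *If $v_r\ge v_k$ for all $k>r$, then $\partial_k\phi(v)=0$ for all $k>r$.*

*Proof.* Let $\chi(z)=z_+-\ell(1-e^{-z_+/\ell})$. It is convex and $C^1$, with $\chi'(z)=1-e^{-z_+/\ell}$ and $(z-\ell)_+\le\chi(z)\le z_+$. Define

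$$\phi_T=v_T,\qquad\phi_k=v_k+\chi(\phi_{k+1}-v_k),\qquad\phi=\phi_1 .$$

Each $\phi_k$ is convex, because $\chi$ is convex and nondecreasing. Part 1 follows by induction from

$$\max\{v_k,\phi_{k+1}-\ell\}\le\phi_k\le\max\{v_k,\phi_{k+1}\}.$$

Put $\omega_k=\chi'(\phi_{k+1}-v_k)\in[0,1)$, and let $e_k$ be the $k$-th basis vector. Then

$$\nabla\phi_k=(1-\omega_k)e_k+\omega_k\nabla\phi_{k+1}, \tag{10}$$

so every $\nabla\phi_k$ is a probability vector. In part 3, $\phi_{r+1}\le\max_{k>r}v_k\le v_r$. Thus $\omega_r=0$, and (10) gives the claim.

For the Lipschitz bound, move $v$ along a line at unit $\ell_\infty$ speed, with parameter $\theta$. All quantities in (10) are Lipschitz in $\theta$. The function $\ln(1-\omega_k)=-(\phi_{k+1}-v_k)_+/\ell$ is $(2/\ell)$-Lipschitz, so $|d\omega_k/d\theta|\le2(1-\omega_k)/\ell$ almost everywhere. Differentiating (10) gives

$$\Big\|\frac{d}{d\theta}\nabla\phi_k\Big\|_1\le(1-\omega_k)\frac4\ell+\omega_k\Big\|\frac d{d\theta}\nabla\phi_{k+1}\Big\|_1 .$$

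Since $\nabla\phi_T$ is constant, backward induction bounds the left side by $4/\ell$. Integrating along the line completes part 2. $\square$

## C.2. Unlimited Memory

We use the chain function of Carmon et al. (2020), with the constants of Arjevani et al. (2023, Lemma 2). For every $m$, there is a function $F(v)=\sum_{k=1}^mF_k(v_{k-1},v_k)$ on $\mathbb R^m$, with $v_0:=1$ and each $F_k$ smooth, such that:

- $F_k=0$ whenever $|v_{k-1}|\le1/2$;
- $F(0)-\inf F\le12m$;
- $\nabla F$ is $152$-Lipschitz in the Euclidean norm, and $\|\nabla F\|_\infty\le23$;
- $\|\nabla F(v)\|_\infty>1$ whenever $|v_m|<1$.

**Proof of Theorem 4.3.** Set

$$m=\Big\lfloor\frac{\Delta L}{44000\,\varepsilon^2}\Big\rfloor,\qquad q=\Big(\frac{368\,\varepsilon}\sigma\Big)^{\frac p{p-1}},\qquad\ell=\frac{912\,\varepsilon}L.$$

*The instance.* Let $i(v)=\max\{k\ge0:|v_k|>1/2\}$, and write $i=i(v)$. By the first property, $\nabla F(v)=\sum_{k\le i+1}\nabla F_k$. This vector is supported on the first $i+1$ entries and depends only on $v_1,\dots,v_{i+1}$. Its entries below $i$ depend only on $v_1,\dots,v_i$. Let $G(v,\xi)$ be $\nabla F(v)$ with entries $i$ and $i+1$ multiplied by $\xi/q$, where $\xi\sim\mathrm{Bernoulli}(q)$.

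Draw $W\in\{\pm1\}^{m\times d}$ uniformly, with rows $W_k$. For $v=Wx/(d\ell)$, define

$$f(x)=4\varepsilon\ell\,F(v),\qquad g(x,\xi)=\frac{4\varepsilon}dW^\top G(v,\xi).$$

*The assumptions hold.* The initial gap is at most $48\varepsilon\ell m\le\Delta$. The oracle is unbiased, and $|g_j-\partial_jf|\le(184\varepsilon/d)\,|\xi/q-1|$. So (7) gives Assumption 3.2.

Call $W$ *good* if $|\langle W_k,W_l\rangle|\le d/(2m)$ for all $k\ne l$. This has probability tending to one as $d\to\infty$. For good $W$ we have $\|W\|_{\rm op}^2\le3d/2$. The smoothness constant in Assumption 3.1 is then at most

$$\frac{4\varepsilon\cdot152\,\|W\|_{\rm op}^2}{d\ell}\le L.$$

For good $W$ and any $a\in\mathbb R^m$, pairing $W^\top a$ with the row that maximizes $|a_k|$ gives $\|W^\top a\|_1\ge d\|a\|_\infty/2$. Hence $\|\nabla f(x)\|_1\ge2\varepsilon$ whenever $|v_m|<1$.

*The trajectory.* Let $S_t=\sum_{r<t}\xi^r$. Consider a surrogate run $\tilde x^t$ with the same randomness, in which the oracle at step $t$ replaces the rows of index above $S_{t+1}$ by zero. Given $(\xi^r)_r$ and the algorithm's coins, $\tilde x^t$ depends only on the first $S_t$ rows. Also $\|\tilde x^t\|_\infty\le BT$. By Hoeffding's inequality, with probability at least $1-2mT\exp(-d\ell^2/(8B^2T^2))$,

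$$|\langle W_k,\tilde x^t\rangle|\le d\ell/2\qquad\text{for all }t<T\text{ and }k>S_t .$$

On this event the two runs coincide, by induction. If they agree up to $x^t$, both oracles compute the same index $i\le S_t$. Their answers involve only the first $i+\xi^t\le S_{t+1}$ rows, and so they are equal.

Markov's inequality gives $\Pr(S_T\ge m)\le qT/m\le1/8$. So for large $d$, with probability at least $3/4$, the matrix $W$ is good and $|v_m|\le1/2$ at every $x^t$ with $t<T$. Some fixed $W$ attains at least this conditional probability, and that $W$ is necessarily good. It defines the required instance. $\square$
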